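# EXACT THRESHOLDS FOR INDEPENDENCE, ITERATIVE AND UNRESTRICTED SCREENING IN GAUSSIAN LONGITUDINAL VARYING-COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Screening methods for longitudinal varying-coefficient models are justified by sufficient conditions on the dimension $p$. These do not tell us what repeated measurements are worth, or what iteration gains. We answer both questions for $n$ subjects with $m\to\infty$ random visits each and a fixed number of smooth nonzero coefficients. The covariates are independent stationary Gaussian processes with spectral decay $\omega^{-a}$. The error is a stationary Gaussian process with decay $\omega^{-b}$, plus measurement noise. For $a\le b+1$, $n$ at most polynomial in $m$, and $\log p\gg(\log m)^2$, we find with exact constants the largest $\log p$ at which sure screening to $p^{o(1)}$ covariates is possible by an independence rule, by an iterative rule, and by any rule. For fixed coefficients and $a<b+1$, these thresholds have order $nm^\theta$ with an explicit $\theta>0$. One local coherence statistic attains all three. The iterative threshold is within a factor $a$ of the unrestricted one. When $a\le b$ this factor is sharp, while independence screening can lose an arbitrarily large factor.

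*Key words and phrases:* Coherence, iterative screening, longitudinal data, sharp threshold, sure screening property, varying-coefficient models.

## 1. Introduction

Many longitudinal studies record a very large number of time-varying covariates on a modest number of subjects. A common first step is sure independence screening (Fan and Lv (2008)), in which covariates are ranked one at a time and a short list is kept. The step is often repeated conditionally on the covariates already found.

Song, Yi and Zou (2014) developed this approach for longitudinal varying-coefficient models. They proposed a marginal method, VIS, and an iterative one, IVIS. They asked how the longitudinal observations affect the dimensionality that screening can handle, and left the theory of IVIS open. Their bound on $\log p$ does not improve with the number of visits. Related marginal methods are in Fan, Ma and Dai (2014), Cheng et al. (2014), and Chu, Li and Reimherr (2016). Sufficient conditions for forward and iterative screening are in Cheng, Honda and Zhang (2016) and Zhang, Jiang and Lan (2018). These guarantees require $\log p$ to be of smaller order than the number of subjects. For a semimartingale observed without noise, Zhu (2026) gives rates for screening at one time point, and a lower bound of matching order for marginal screening.

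In this paper we determine the dimensionality itself, in a Gaussian model with a fixed number of active covariates. Suppose, for example, that the covariates and the error process are independent Ornstein–Uhlenbeck processes, the visits are uniform, and all scale parameters equal one. For a subset $A$ of the active set $S$, with coefficients $\alpha_l(t)$, put
$$\mathcal J_A=\frac{n\sqrt m}{2}\int_0^1\Big[\Big\{1+\sum_{l\in A}\alpha_l(t)^2\Big\}^{1/2}-1\Big]dt .$$
The critical values of $\log p$ for independence, iterative and unrestricted screening are then, respectively,
$$\min_{l\in S}(\mathcal J_S-\mathcal J_{S\setminus l}),\qquad \min_{A\ne\emptyset}\max_{l\in A}(\mathcal J_A-\mathcal J_{A\setminus l}),\qquad \min_{A\neq\emptyset}\frac{\mathcal J_A}{|A|}.$$
Below each value an explicit rule recovers $S$. Above it every rule of the class fails, with probability tending to one. Thus $\log p$ can greatly exceed $n$, and $n=1$ is allowed. The second value is always at least half of the third. Its converse covers IVIS with any score, penalty and tuning.

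Several ideas are borrowed. The form $\min_A\mathcal J_A/|A|$ is due to Jin, Kim and Rao (2011), for linear models with independent observations; they also suggested viewing sequential selection as successive interference cancellation. Information-density converses for support recovery appear in Scarlett and Cevher (2017). Roy, Tewari and Zhu (2022) show that unequal signals harm marginal screening in linear models. Regression within frequency bands goes back to Hannan (1963), and spectral information formulas to Pinsker (1964). Local spectral statistics for noisy paths are used by Reiß (2011). The boundary $a=b+1$ governs consistent estimation of a constant slope between two Gaussian fields (Datta and Stein (2025); see also Bolin and Wallin (2024)). What we add are the exact thresholds for longitudinal screening, a converse for the whole iterative class, a statistic attaining the thresholds without knowledge of the coefficients or covariances, and the sharp factor $a$.

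Section 2 defines the statistic. Section 3 treats independence and unrestricted screening, and Section 4 treats iterative screening, including correlated covariates. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

## 2. Varying-coefficient Coherence Screening

We observe $t_{ij}$, $X_{li}(t_{ij})$ and
$$Y_{ij}=\sum_{l=1}^p\alpha_l(t_{ij})X_{li}(t_{ij})+Z_i(t_{ij})+\sigma e_{ij},\qquad i\le n,\ j\le m. \tag{2.1}$$
The target is $S=\{l:\alpha_l\not\equiv0\}$. VIS localizes the marginal regression in time. We localize it in both time and frequency.

Fix integers $r\geq1$ and $K\ge3$. Divide $[0,1]$ into $\lfloor m/(\log m)^2\rfloor$ bins of equal length $h$. For measurements on subject $i$, let $\Pi_i$ give the least squares polynomial of degree less than $r$ on each bin, taken to be zero where it is not unique.

Let $w$ be a nonnegative $C^\infty$ function supported on $[-1/2,3/2]$, with $w(t)=w(1-t)$, and $w(t)^2+w(-t)^2=1$ for $|t|\le1/2$. The functions
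$$\psi_{kq}(t)=\sqrt{2K}\,w(Kt-k)\cos\{\omega_q(t-k/K)\},\qquad \omega_q=\pi K(q+1/2),$$
for integers $k$ and $q\ge0$, form an orthonormal basis of $L^2(\mathbb R)$ (Coifman and Meyer (1991)).

Put $q_0=\lceil(\log m)^2\rceil$, $q_{\ell+1}=\lceil(1+1/K)q_\ell\rceil$ and $\bar q=m/(\log m)^3$. A *cell* is a pair $c=(k,\ell)$ with $1\le k\le K-2$ and $q_{\ell+1}\le\bar q$. There are $L=O(\log m)$ cells. Let $y_c$ be the vector of the $n_c=n(q_{\ell+1}-q_\ell)$ numbers
$$\langle\Pi_iY_i,\psi_{kq}\rangle,\qquad i\le n,\quad q_\ell\le q<q_{\ell+1},$$
and form $x_{lc}$ from covariate $l$ in the same way. Let $\mathrm{RSS}_c(M)$ be the residual sum of squares of $y_c$ on $\{x_{lc}:l\in M\}$. Define
$$G(M)=\sum_c\frac{n_c}2\log\frac{|y_c|^2}{\mathrm{RSS}_c(M)},\qquad T(l\mid M)=G(M\cup l)-G(M).$$
Then $T(l\mid M)=-\sum_c(n_c/2)\log(1-\hat r_c^2)$, where $\hat r_c$ is the partial correlation, or coherence, in cell $c$.

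Fix $\varepsilon>0$ and an integer $\bar s\ge|S|$, and set $\nu=(1+\varepsilon/2)\log p$. *Coherence screening* (CS) keeps the covariates with $T(l\mid\emptyset)>\nu$, at most the $\bar s$ largest. The *subset rule* maximizes $G(M)-\nu|M|$ over $|M|\le\bar s$.

## 3. Theoretical Results

We use the following conditions.

A. $m\to\infty$, $1\le n\le m^{O(1)}$, and $(\log m)^2=o(\log p)$. The $t_{ij}$ are i.i.d. with a fixed continuous positive density $g$ on $[0,1]$.

B. The $X_{li}$ and $Z_i$ are centered stationary Gaussian processes, with covariance functions $(2\pi)^{-1}\int e^{\mathrm i\omega t}f(\omega)d\omega$ for $f=f_X$ and $f=f_Z$ respectively. Both densities are fixed, positive, even and $C^1$, with $|f'|\le Cf/(1+|\omega|)$. As $\omega\to\infty$, $f_X\sim\omega^{-a}$ and $f_Z\sim\tau^2\omega^{-b}$, where $1<a,b<2r$. The constants $\tau,\sigma$ are positive and the $e_{ij}$ are i.i.d. $N(0,1)$. Subjects are independent, and the times, the covariates, the $Z_i$ and the $e_{ij}$ are four independent families.

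C. $s=|S|\geq1$ is fixed. For $l\in S$, $\alpha_l=\rho\varphi_l$, where the $\varphi_l\not\equiv0$ are fixed and have $r_0=\lceil1+\max(a,b)/2\rceil$ continuous derivatives. The level $\rho\in(0,1]$ may depend on $m$.

D. The $p$ covariate processes are independent.

Condition B covers all Matérn processes, after rescaling the covariates. The Ornstein–Uhlenbeck process has exponent 2. For continuous $v\ge0$, define
$$N(t,\omega)=\tau^2\omega^{-b}+\frac{\sigma^2}{mg(t)},\qquad R(t,\omega)=\frac{\omega^{-a}}{N(t,\omega)},$$
$$\mathcal J(v)=\frac n{2\pi}\int_0^1\!\int_1^\infty\log\{1+v(t)R(t,\omega)\}\,d\omega\,dt,\qquad \mathcal J_A=\mathcal J\Big(\sum_{l\in A}\alpha_l^2\Big).$$
Let $\theta=1/a$ if $a\le b$, and $\theta=(b+1-a)/b$ if $b<a\le b+1$.

**Lemma 1.** *Fix a continuous $v\ge0$, $v\not\equiv0$, and let $\tau_0=\tau1\{a=b\}$. Then*
$$\mathcal J(v)\sim\begin{cases}\dfrac{nm^\theta}{2\sigma^{2\theta}\sin(\pi\theta)}\displaystyle\int g^\theta\{(v+\tau_0^2)^\theta-\tau_0^{2\theta}\},&a\le b,\\[3mm]\dfrac{nm^\theta}{2b\,\sigma^{2\theta}\tau^{2-2\theta}\sin(\pi\theta)}\displaystyle\int g^\theta v,&b<a<b+1,\\[3mm]\dfrac{n\log m}{2\pi b\tau^2}\displaystyle\int v,&a=b+1.\end{cases}$$
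*When $a\ge b$, this also holds with $\rho^2v$ in place of $v$, uniformly in $\rho\le1$.*

A *screening rule* is any randomized function of the data that returns a set $\widehat M$ of at most $d$ covariates, for a deterministic $d=p^{o(1)}$. This permits $d=n/\log n$, or any fixed power of $nm$. An *independence rule* scores each covariate by one common function of its measurements, the responses and the times. It returns a subset of the $d$ highest scorers. Ties are broken by i.i.d. uniform marks attached to the covariates.

In impossibility statements, the labels of the active covariates are drawn uniformly without replacement, and the rule may know every other feature of the model. Put
$$\mathcal C_{\rm ind}=\min_{l\in S}(\mathcal J_S-\mathcal J_{S\setminus l}),\qquad \mathcal C_{\rm all}=\min_{\emptyset\ne A\subset S}\frac{\mathcal J_A}{|A|}.$$

**Theorem 1.** *Suppose A–D hold and $a\le b+1$.*

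(i) *If $(1+\varepsilon)\log p\le\mathcal C_{\rm ind}$, then CS has $P(\widehat M=S)\to1$ for every sufficiently large fixed $K$. If $\log p\ge(1+\varepsilon)\mathcal C_{\rm ind}$, then every independence rule has $P(S\subset\widehat M)\to0$.*

(ii) *If $(1+\varepsilon)\log p\le\mathcal C_{\rm all}$, then the subset rule has $P(\widehat M=S)\to1$ for every sufficiently large fixed $K$. If $\log p\ge(1+\varepsilon)\mathcal C_{\rm all}$, then every screening rule has $P(S\subset\widehat M)\to0$.*

For $a<b+1$, both thresholds are at least a constant times $n\rho^2m^\theta$; see Lemma 2 in the Appendix. The relevant size of a coefficient need not be $\int\alpha_l^2$. With $s=\rho=1$, uniform visits and $a=2<b$, it is $\int|\alpha_l|$.

The gain from repeated visits requires both a suitable score and sufficiently rough covariates. Recall that VIS ranks by $\int\hat\beta_l^2$, where $\hat\beta_l$ minimizes $\sum_{i,j}\{Y_{ij}-\beta(t_{ij})X_{li}(t_{ij})\}^2$ over a spline space.

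**Theorem 2.** *Suppose A–D hold. There is a constant $C$ such that the following hold when $\log p\ge Cn\rho^2$.*

(i) *Let $\rho\to0$ and $n\rho^2\to\infty$. Let VIS use splines of fixed degree with equally spaced knots, of dimension $K_0\le m$ with $K_0^2=o(n)$. With probability tending to one, at least $\sqrt p$ inactive covariates outrank every active one.*

(ii) *If $a>b+1$, every screening rule has $P(S\subset\widehat M)\to0$.*

At the signal level $\rho=n^{-\kappa}$, $0<\kappa<1/2$, of Song, Yi and Zou (2014), VIS thus fails at $\log p$ of order $n^{1-2\kappa}$. For $a<b+1$, CS succeeds at least up to order $n^{1-2\kappa}m^\theta$.

## 4. Iterative Screening Procedure

An *iterative rule* recruits at most $d=p^{o(1)}$ covariates, one at a time, and returns a subset of them. At each stage it recruits the remaining covariate with the highest score, with ties broken as before. The score is a function, common to all candidates, of the candidate's measurements, the responses, the times, and the measurements of the earlier recruits in their order of entry. It is otherwise arbitrary and may change between stages.

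A score may ignore some earlier recruits, so batch recruitment and deletion by a penalized fit are included. In particular, IVIS with at most $p^{o(1)}$ iterations is an iterative rule.

*Iterative coherence screening* (ICS) is the following member of the class.

1. Start with $M=\emptyset$.
2. Find the $l\notin M$ that maximizes $T(l\mid M)$.
3. If $T(l\mid M)>\nu$ and $|M|<\bar s$, add $l$ to $M$ and go to Step 2. Otherwise return $M$.

Put
$$\mathcal C_{\rm it}=\min_{\emptyset\ne A\subset S}\ \max_{l\in A}\ (\mathcal J_A-\mathcal J_{A\setminus l}).$$

**Theorem 3.** *Suppose A–D hold and $a\le b+1$. If $(1+\varepsilon)\log p\le\mathcal C_{\rm it}$, then ICS has $P(\widehat M=S)\to1$ for every sufficiently large fixed $K$. If $\log p\ge(1+\varepsilon)\mathcal C_{\rm it}$, then every iterative rule has $P(S\subset\widehat M)\to0$.*

ICS makes at most $\bar s+1$ passes through the covariates, whereas the subset rule examines on the order of $p^{\bar s}$ models. The price of this saving is bounded uniformly over $s$ and the coefficients.

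**Theorem 4.** *Suppose A–C hold and $a\le b+1$. Then*
$$\mathcal C_{\rm ind}\le\mathcal C_{\rm it}\le\mathcal C_{\rm all}\le a\,\mathcal C_{\rm it}.$$
*If $a>b$, then $\mathcal C_{\rm all}/\mathcal C_{\rm ind}\to1$. If $a\le b$ and $\rho=1$, the supremum of $\lim_m\mathcal C_{\rm all}/\mathcal C_{\rm it}$ over $s$ and the $\varphi_l$ is $a$, while that of $\lim_m\mathcal C_{\rm it}/\mathcal C_{\rm ind}$ is infinite, already for $s=2$.*

The bounded factor comes from the spread of the signal across frequencies. If $\mathcal J(v)$ is replaced by $(n/2)\log(1+v/\sigma^2)$, its analogue for independent observations, then $\mathcal C_{\rm all}/\mathcal C_{\rm it}$ is unbounded in $s$.

Iteration is also meant to find covariates that correlation hides. To cover these, replace D by the following.

D′. The covariates are jointly Gaussian, and $\mathrm{Cov}\{X_{li}(t),X_{l'i}(t')\}=\Sigma_{ll'}\mathrm{Cov}\{X_{1i}(t),X_{1i}(t')\}$ for a correlation matrix $\Sigma$ with $\lambda_{\max}(\Sigma)=p^{o(1)}$.

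Suppose $\Sigma_{SS}\to\Sigma_\star$, a positive definite matrix. For $B\subset S$, let $v_B(t)$ be the minimum of $\{\alpha_S(t)-\beta\}'\Sigma_\star\{\alpha_S(t)-\beta\}$ over vectors $\beta$ supported on $B$. Put
$$\mathcal C_{\rm it}(\Sigma_\star)=\min_{B\subsetneq S}\ \max_{l\in S\setminus B}\{\mathcal J(v_B)-\mathcal J(v_{B\cup l})\},$$
so that $\mathcal C_{\rm it}(\mathbf I)=\mathcal C_{\rm it}$.

*Branching ICS* grows a tree of depth $\bar s$ from the empty set. The children of $M$ are the sets $M\cup l$ for the $d_0$ largest values of $T(l\mid M)$. It returns the union of all nodes, which has size at most $\bar sd_0^{\bar s}$.

**Theorem 5.** *Suppose A–C and D′ hold, $a\le b+1$, $d_0=p^{o(1)}$, and $d_0/\lambda_{\max}(\Sigma)\to\infty$.*

(i) *If $\Sigma_{SS}\to\Sigma_\star\succ0$, then $\mathcal C_{\rm it}(\Sigma_\star)\asymp\mathcal C_{\rm it}$. If also $(1+\varepsilon)\log p\le\mathcal C_{\rm it}(\Sigma_\star)$, then branching ICS has $P(S\subset\widehat M)\to1$ for every sufficiently large fixed $K$.*

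(ii) *If the active labels are uniformly random, the same conclusion holds when $(1+\varepsilon)\log p\le\mathcal C_{\rm it}$, and every screening rule has $P(S\subset\widehat M)\to0$ when $\log p\ge(1+\varepsilon)\mathcal C_{\rm all}$.*

No marginal signal condition is needed. For a random active set, branching ICS is within the factor $a$ of the best rule, for every $\Sigma$ allowed by D′.

## 5. Numerical Examples

Take $a=b=2$, $g\equiv1$, $\sigma=\tau=\rho=1$, and constant coefficients. Table 1 evaluates the thresholds by Lemma 1; its entries are limits, not simulation results.

Table 1. Thresholds for $\log p$, in units of $n\sqrt m/2$.

| Nonzero coefficients | Independence | Iterative | Unrestricted |
|---|---|---|---|
| $(1,1,1)$ | 0.268 | 0.268 | 0.333 |
| $(10,1)$ | 0.050 | 0.414 | 0.414 |
| $(10,1,1,1)$ | 0.049 | 0.268 | 0.333 |

Next take two active covariates with correlation $1/2$ and coefficients $(2,-1)$. The second is independent of the response. Yet $\mathcal C_{\rm it}(\Sigma_\star)$ is $\sqrt{1.75}-1=0.323$ in the same units.

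## 6. Conclusion

In the model studied here, and for $a<b+1$, repeated visits multiply the attainable $\log p$ by a power of their number. With independent covariates, forward coherence screening is optimal among iterative rules and within a factor $a$ of all rules.

The results assume a fixed number of active covariates, stationary Gaussian processes, equal numbers of visits, and covariates recorded without error. The required $K$ depends on $\varepsilon$ and the model. We have not studied finite-sample performance.

## Appendix: Proofs

Positive constants $C,c_0$ do not depend on $m$ or $K$, while $C_K$ may depend on $K$. The symbol $o(\cdot)$ refers to $m\to\infty$ with $K$ fixed. We write $\eta$ for any quantity whose absolute value has a deterministic bound with $\lim_{K\to\infty}\limsup_{m\to\infty}=0$, uniformly over subjects, cells and coefficient arrays.

Extend $g$ by constants, and each $\varphi_l$ to a compactly supported $C^{r_0}$ function on $\mathbb R$. The index $k$ ranges over $-1\le k\le K$; the other $\psi_{kq}$ vanish on $[0,1]$. The norm $\|\cdot\|$ is the $L^2$ or operator norm. We assume $a\le b+1$, except in Lemma 3 and Section A.6.

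### A.1. The information integral

**Proof of Lemma 1.** We use
$$\int_0^\infty\log(1+x\omega^{-a})d\omega=\frac{\pi x^{1/a}}{\sin(\pi/a)}.$$
For $a<b$, substitute $\omega=m^{1/a}x$ and apply monotone convergence. For $a=b$, the integrand is a difference of two such logarithms, and the range $\omega<1$ contributes at most $v/\tau^2$.

For $a>b$, we have $R\le\tau^{-2}\omega^{b-a}$, which vanishes as $\omega\to\infty$, while $\int R\,d\omega\to\infty$ with $m$. Hence $\log(1+\rho^2vR)$ may be replaced by $\rho^2vR$. If $a<b+1$, use $\int_0^\infty x^{b-a}(1+x^b)^{-1}dx=\pi/\{b\sin(\pi\theta)\}$. If $a=b+1$, then $\int_1^\infty R\,d\omega\sim(\log m)/(b\tau^2)$. ∎

Put $R_0(\omega)=\rho^2\min(\omega^{b-a},m\omega^{-a})$, so that $\rho^2R\asymp R_0$. Let
$$\Lambda=n\int_1^\infty\log(1+R_0)\,d\omega .$$
For $H>1$,
$$n\int_{\{\omega\geq1:R_0>H\}}\log(1+R_0)\,d\omega\le\delta(H)\Lambda,\qquad\text{where }\delta(H)\to0\text{ as }H\to\infty. \tag{A.1}$$
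Indeed, the set is empty unless $a<b$ and $\omega_*=(m\rho^2)^{1/a}\ge m^{1/b}$. In that case $R_0\le(\omega_*/\omega)^a$, with equality for $\omega\ge\omega_*$. So $\Lambda\ge c_0n\omega_*$, and the left side of (A.1) is at most $n\omega_*\int_0^{H^{-1/a}}\log(1+x^{-a})dx$.

**Lemma 2.** (a) *$\Lambda\ge c_0n\rho^2m^\theta$, with $\log m$ in place of $m^\theta$ if $a=b+1$. Moreover,*
$$n\rho^2\int_1^{(\log m)^3}\omega^{b-a}d\omega+n\rho^2m\int_{m/(\log m)^4}^\infty\omega^{-a}d\omega=o(\Lambda).$$

(b) *For fixed continuous $v,v'\ge0$ with $v'\not\equiv0$, $\mathcal J\{\rho^2(v+v')\}-\mathcal J(\rho^2v)\asymp\Lambda$. All of $\mathcal C_{\rm ind},\mathcal C_{\rm it},\mathcal C_{\rm all},\mathcal C_{\rm it}(\Sigma_\star)$ have order $\Lambda$.*

(c) *Let disjoint rectangles $[t_c,t_c+1/K)\times[\omega_c,\omega_c')$, with $t_c$ of the form $k/K$, $\omega_c\ge1$ and $\omega_c'/\omega_c=1+\eta$, cover $[1/K,1-1/K)\times[(\log m)^3,m/(\log m)^4]$. Write their areas as $\pi n_c/n$, and put $\kappa_c^2=\rho^2R(t_c,\omega_c)$. Then $\sum n_c\log(1+\kappa_c^2)\le C\Lambda$, and for large $H$ the terms with $\kappa_c^2>H$ contribute at most $C\delta(c_0H)\Lambda$. For fixed continuous $v\ge0$ and numbers $0\le v_c=v(t_c)+\eta$,*
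$$\tfrac12\sum_cn_c\log(1+\kappa_c^2v_c)=\mathcal J(\rho^2v)+\eta\Lambda .$$

**Proof.** (a) By concavity, $\Lambda$ is at least $\rho^2$ times its value at $\rho=1$, whose order is given by Lemma 1. The first integral is polylogarithmic in $m$, and is $O(\log\log m)$ if $a=b+1$. The second term is $n\rho^2m^{2-a}$ times a power of $\log m$, and $2-a<\theta$.

(b) The upper bound follows from $\log(1+Cx)\le C\log(1+x)$ for $C\geq1$. For the lower bound, choose $H$ with $\delta(H)\le1/2$. On $\{R_0\le H\}$ the integrand of the difference is at least $c_0v'(t)R_0(\omega)$.

This settles the first three thresholds. For the last, $v_B\not\equiv0$ when $B\ne S$. Where $v_B(t)>0$, some $l$ has $v_{B\cup l}(t)<v_B(t)$, since a nonzero residual cannot be orthogonal to all the variables whose span contains it.

(c) On each rectangle $R$ varies by a factor $1+\eta$. With (A.1), this gives the first two claims. On rectangles with $\kappa_c^2\le H$, the two integrands differ by at most $\eta R_0\le CH\eta\log(1+R_0)$. The other rectangles contribute at most $C\delta(c_0H)\Lambda$. The time strips near the endpoints contribute $O(\Lambda/K)$, and the omitted frequencies $o(\Lambda)$ by (a). Let $m$, $K$ and $H$ tend to infinity in that order. ∎

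The cells of Section 2 satisfy the assumptions of (c), with $t_c=k/K$, $\omega_c=\omega_{q_\ell}$ and $\omega'_c=\omega_{q_{\ell+1}}$.

**Proof of Theorem 4.** For fixed $t$, the function $F(x)=\int_1^\infty\log(1+xR)d\omega$ is concave. Hence $\mathcal J_A-\mathcal J_{A\setminus l}\ge\mathcal J_S-\mathcal J_{S\setminus l}$, and $\mathcal C_{\rm ind}\le\mathcal C_{\rm it}$. Removing the best element of $A$ repeatedly gives $\mathcal J_A\ge|A|\mathcal C_{\rm it}$.

Since $\omega^aR$ increases in $\omega$, we have $-\omega\,\partial_\omega R\le aR$. Integration by parts gives
$$F(x)\le\int_1^\infty\frac{-x\omega\,\partial_\omega R}{1+xR}\,d\omega\le a\,xF'(x).$$
With $x=\sum_{l\in A}\alpha_l(t)^2$, concavity yields
$$\sum_{l\in A}\{F(x)-F(x-\alpha_l(t)^2)\}\ge xF'(x)\ge F(x)/a .$$
Integrating over $t$ shows that $\max_{l\in A}(\mathcal J_A-\mathcal J_{A\setminus l})\ge\mathcal J_A/(a|A|)$. Thus $\mathcal C_{\rm all}\le a\,\mathcal C_{\rm it}$.

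If $a>b$, then $\mathcal J_A$ is asymptotically additive in $A$ by Lemma 1, so the three thresholds are equivalent.

If $a\le b$ and $\rho=1$, let $\phi(x)=(x+\tau_0^2)^{1/a}-\tau_0^{2/a}$. With all $\varphi_l\equiv1$,
$$\mathcal C_{\rm all}/\mathcal C_{\rm it}\to\frac{\phi(s)}{s\{\phi(s)-\phi(s-1)\}},$$
which tends to $a$ as $s\to\infty$. With coefficients $(\sqrt x,1)$ and $x$ large, $\mathcal C_{\rm it}/\mathcal C_{\rm ind}\to\phi(1)/\{\phi(x+1)-\phi(x)\}$, which is unbounded in $x$. ∎

### A.2. Approximate diagonalization

Write $\|u\|_F^2=(2\pi)^{-1}\int|\hat u|^2F$, so that $\mathrm{Var}\langle X_{li},u\rangle=\|u\|_{f_X}^2$. Let $u=\sum_ku_k$ with $u_k=\sum_q\gamma_{kq}\psi_{kq}$. The $u_k$ are orthogonal, and at most two are nonzero at any point. Hence, for any functions $\chi_k$,
$$\Big\|\sum_k\chi_ku_k\Big\|\le\sqrt2\,\max_k\sup_{\operatorname{supp}u_k}|\chi_k|\;\|u\|. \tag{A.2}$$

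**Lemma 3.** *Let $F$ be $f_X$, $f_Z$ or $1/f_Z$, and let the $\chi_k\in C^{r_0}$ not depend on $m$. For finite sums over $k$ and $q\ge q_*\ge0$,*
$$\Big|\,\big\|\sum\gamma_{kq}\chi_k\psi_{kq}\big\|_F-\big\|\sum\gamma_{kq}F(\omega_q)^{1/2}\chi_k\psi_{kq}\big\|\,\Big|\le\frac{C_K}{\sqrt{1+q_*}}\Big\{\sum\gamma_{kq}^2F(\omega_q)\Big\}^{1/2}.$$

**Proof.** For $|\omega|\ge1$,
$$|F^{1/2}(\omega+x)-F^{1/2}(\omega)|\le CF^{1/2}(\omega)|\omega|^{-1}(1+|x|)^{r_0}.$$
For $|x|\le|\omega|/2$ this is the mean value theorem. Otherwise it follows from $F^{1/2}(\omega+x)\le CF^{1/2}(\omega)(1+|x|)^{r_0-1}$.

The function $\chi_k\psi_{kq}$ is a sum of two terms $\phi(t)e^{\pm\mathrm i\omega_q(t-k/K)}$, where $\phi\in C^{r_0}$ has compact support and does not depend on $q$. So the Fourier multiplier $F^{1/2}$ maps it to $F(\omega_q)^{1/2}\chi_k\psi_{kq}$, up to an $L^2$ error of at most $C_KF(\omega_q)^{1/2}/(1+q)$. Sum these errors by the Cauchy–Schwarz inequality. ∎

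With probability tending to one the times are *regular*: uniformly over subjects, bins $\Delta$, and polynomials $P$ of degree less than $r$,
$$\sum_{j:t_{ij}\in\Delta}P(t_{ij})^2=\{1+O((\log m)^{-1/4})\}\,m\int_\Delta gP^2 .$$
To see this, apply Bernstein's inequality to products of two orthonormal polynomials on $\Delta$. These are bounded by $C/h$ and have variance at most $C/h$. Each failure probability is at most $2\exp\{-c_0(\log m)^{3/2}\}$, and there are $m^{O(1)}$ events. Through Section A.3 we condition on regular times.

**Lemma 4.** (a) *For $1/2<\beta<r$ and $u$ in the Sobolev space $H^\beta(\mathbb R)$, $\|\Pi_iu-u\|_{L^2[0,1]}\le Ch^\beta\|u\|_{H^\beta}$.*

(b) *If $u=\sum_{k}\sum_{q\le\bar q}\gamma_{kq}\psi_{kq}$, then $\sum_ju(t_{ij})^2\le(1+\eta)\,m\sum g(k/K)\gamma_{kq}^2$.*

(c) *If, in addition, only $1\le k\le K-2$ occur, then $\mathrm{Var}\langle\Pi_ie_i,u\rangle=(1+\eta)\sum\gamma_{kq}^2/\{mg(k/K)\}$.*

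**Proof.** For every $t\in\Delta$,
$$\sup_\Delta u^2\le u(t)^2+2\int_\Delta|uu'|. \tag{A.3}$$

(a) Regularity gives $\int_\Delta(\Pi_iu)^2\le Cm^{-1}\sum_{t_{ij}\in\Delta}u(t_{ij})^2\le Ch\sup_\Delta u^2$. If $\hat u$ is supported on $[-x,x]$, then (A.3) bounds the error in (a) by $C(1+hx)^{1/2}\|u\|$. Subtracting a Taylor polynomial on each bin bounds it by $C(hx)^r\|u\|$.

Split a general $u$ into dyadic frequency pieces, $x=1,2,4,\ldots$, of norm at most $Cx^{-\beta}\|u\|_{H^\beta}$. Use the first bound when $hx>1$ and the second otherwise, and sum.

(b), (c) Differentiating each $u_k$, and using orthogonality of the sines and of the cosines, gives $h\|u'\|\le C_Kh\bar q\|u\|=o(\|u\|)$. By (A.2),
$$\int g^{\pm1}u^2=(1+\eta)\sum g(k/K)^{\pm1}\gamma_{kq}^2 .$$
Part (b) now follows from (A.3) and regularity with $P=1$. The variance in (c) is $\{1+o(1)\}m^{-1}\int\bar u^2/g$, where $\bar u$ is the $L^2$ projection of $u$ on the piecewise polynomials. Since $\|\bar u-u\|\le h\|u'\|$, (c) follows. ∎

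From now on multiply $x_{lc}$ by $\omega_c^{a/2}$ and $y_c$ by $N(t_c,\omega_c)^{-1/2}$. This does not change $G$. Vectors without the index $c$ are stacked over cells.

**Lemma 5.** *Under D or D′,*
$$y_c=\kappa_c\Big\{\sum_{l\in S}\varphi_l(t_c)x_{lc}+\delta_c\Big\}+\xi_c .$$
*All these vectors are jointly centered Gaussian, $\delta$ is linear in the active paths, and $\xi$ is independent of the covariates. Also $\mathrm{Cov}(x_l,x_{l'})=\Sigma_{ll'}\Omega$, and*
$$\|\Omega-\mathbf I\|+\|\mathrm{Cov}\,\xi-\mathbf I\|+\|\mathrm{Cov}\,\delta\|=\eta .$$

**Proof.** Let $\xi$ be the part of $y$ due to $Z_i+\sigma e_i$, and define $\delta$ by the display. Subjects are independent, so consider one.

For compactly supported $\chi\in C^{r_0}$ and $u\in L^2[0,1]$, the functional $\mu(z)=\langle\Pi_i(\chi z)-\chi z,u\rangle$ is a finite signed measure. Multiplication by $\chi$ is bounded on $H^{a/2}$. By duality and Lemma 4(a),
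$$\mathrm{Var}\,\mu(X_{li})=\sup\{\mu(z)^2:\|z\|_{1/f_X}\le1\}\le Ch^a\|u\|^2 .$$
The same holds for $Z_i$ with $h^b$. Since $h\max_c\omega_c\to0$, removing $\Pi_i$ from $X_{li}$, $\varphi_lX_{li}$ and $Z_i$ changes any unit linear combination of the entries of $x_l$, $\delta$ or $\xi$ by a variable of variance $o(1)$.

The claims for $\Omega$ and $\xi$ now follow from Lemma 3 with $\chi_k=1$ and $q_*=q_0$, together with Lemma 4(c). For $\delta$, use Lemma 3 and (A.2) with $\chi_k=\varphi_l-\varphi_l(k/K)$, which is $O(1/K)$ on the support of $\psi_{kq}$. ∎

### A.3. The scores

Let $\mathbf u_c(M)$ be the residual of $y_c$ on $\{x_{lc}:l\in M\}$, scaled to unit length.

**Lemma 6.** *Fix $\lambda\in(0,1)$, and let $|M|$ be bounded. Let $y$ and $\{x_{l'}:l'\in M\}$ be $\mathcal F$-measurable. Suppose that, given $\mathcal F$, $x_l\sim N(\mu,\Omega')$ with $\|\Omega'-\mathbf I\|\le(1-\lambda)/4$. Then, for large $m$,*
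$$E\{e^{\lambda T(l\mid M)}\mid\mathcal F\}\le C_\lambda^L\exp\Big[C_\lambda\sum_c\{\mathbf u_c(M)'\mu_c\}^2\Big].$$

**Proof.** The score is invariant to rescaling $x_l$. Divide $x_l$ by $\{1-(1-\lambda)/4\}^{1/2}$. Its covariance then lies between $\mathbf I$ and $\lambda_1\mathbf I$, where $\lambda_1=(5-\lambda)/(3+\lambda)<1/\lambda$. So $x_l=x^\circ+x^{\circ\circ}$, with $x^{\circ\circ}$ standard normal and independent of $x^\circ$.

Let $\zeta_c=\mathbf u_c(M)'x_{lc}$, and let $V_c$ be the squared distance from $x_{lc}$ to the span of $y_c$ and $\{x_{l'c}:l'\in M\}$. Put $\Phi(z)=(z-1-\log z)1\{z<1\}$, a nonincreasing function. From $\log z\le z-1$,
$$2T(l\mid M)=\sum_cn_c\log(1+\zeta_c^2/V_c)\le|\zeta|^2+\sum_cn_c\Phi(V_c/n_c).$$

Given $x^\circ$, all the $\zeta_c$ and $V_c$ are independent. Moreover, $V_c$ is stochastically at least $V\sim\chi^2_{n_c-j}$, where $j=|M|+1$. With $z=n_c/2$, dropping the indicator in $\Phi$ gives
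$$Ee^{\lambda z\Phi(V/n_c)}\le e^{-\lambda z}z^{\lambda z}(1-\lambda)^{j/2-(1-\lambda)z}\,\frac{\Gamma\{(1-\lambda)z-j/2\}}{\Gamma(z-j/2)}.$$
By Stirling's formula the right side tends to $(1-\lambda)^{-1/2}$, since $n_c\ge(\log m)^2/K$.

It remains to bound $E(e^{\lambda|\zeta|^2/2}\mid\mathcal F)$. Here $\zeta$ is Gaussian in $\mathbb R^L$, with covariance at most $\lambda_1\mathbf I$ and mean proportional to $(\mathbf u_c(M)'\mu_c)_c$. As $\lambda\lambda_1<1$, the Gaussian integral gives the claim. ∎

**Lemma 7.** *Suppose $\Sigma_{SS}\to\Sigma_\star\succ0$ and $(\log m)^2=o(\Lambda)$. For large $K$, with probability tending to one, all $B\subset S$ and $l\in S\setminus B$ satisfy*
$$T(l\mid B)\ge\mathcal J(v_B)-\mathcal J(v_{B\cup l})-\eta\Lambda,\qquad \sum_c\{\mathbf u_c(B)'x_{lc}\}^2\le C\Lambda .$$

**Proof.** Let $\pi_c=(\log m/n_c)^{1/2}=o(1)$. For a vector $\mathbf w$ of nonnegative weights and independent standard normal $U_j$, Lemma 1 of Laurent and Massart (2000) gives
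$$P\Big\{\Big|\sum w_j(U_j^2-1)\Big|>2|\mathbf w|\sqrt x+2x\max_jw_j\Big\}\le2e^{-x}.$$
Take $x=\log m$, polarize, and use a union bound over cells. With probability tending to one, every inner product among $(x_{lc})_{l\in S},\delta_c,\xi_c$ is within $Cn_c\pi_c$ of its mean. By Lemma 5, their Gram matrix divided by $n_c$ is $\mathrm{diag}(\Sigma_\star,0,1)+\eta$, and $x_{lc}'\xi_c/n_c=O(\pi_c)$.

Let $x_c^*$ be the residual of $x_{lc}$ on the covariates in $B$. It is a combination of the active vectors with bounded coefficients. Therefore
$$z_c:=\frac{y_c'x_c^*}{|x_c^*|\sqrt{n_c}}=\kappa_c\{\beta(t_c)+\eta\}+O(\pi_c),\qquad\text{where }\rho^2\beta^2=v_B-v_{B\cup l}.$$
We have $\mathrm{RSS}_c(B)-\mathrm{RSS}_c(B\cup l)=n_cz_c^2$. Write $R_c=R(t_c,\omega_c)$. Inserting the population regression coefficients gives
$$\mathrm{RSS}_c(B\cup l)/n_c\le1+R_cv_{B\cup l}(t_c)+\eta(1+\kappa_c^2).$$
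So a cell with $\kappa_c^2\le H$ contributes to $T(l\mid B)$ at least
$$\frac{n_c}2\Big\{\log\frac{1+R_cv_B(t_c)}{1+R_cv_{B\cup l}(t_c)}-C_H\eta\kappa_c^2-C\kappa_c\pi_c\Big\}.$$
Over these cells, $\sum n_c\kappa_c^2\le C_H\Lambda$ and $\sum n_c\kappa_c\pi_c\le(C_H\Lambda L\log m)^{1/2}=o(\Lambda)$. The other cells contribute nonnegative amounts. Apply Lemma 2(c), and let $H\to\infty$ after $m$ and $K$. This proves the first claim.

For the second, $\{\mathbf u_c(B)'x_{lc}\}^2=n_cz_c^2|x_c^*|^2/\mathrm{RSS}_c(B)$. If $\kappa_c$ is below a small constant, then $\mathrm{RSS}_c(B)\ge n_c/4$, and this is at most $Cn_c(\kappa_c^2+\pi_c^2)$. In every cell it is at most $|x_{lc}|^2\le2n_c$. The total is at most $C\sum n_c\log(1+\kappa_c^2)+CL\log m\le C\Lambda$. ∎

**Proof of the positive parts of Theorems 1 and 3.** Let $\mathcal C$ be the relevant threshold. Lemma 2(b) and $(1+\varepsilon)\log p\le\mathcal C$ give $(\log m)^2=o(\Lambda)$ and $\mathcal C-\nu\ge c_0\Lambda$. Choose $\lambda<1$ with $\lambda(1+\varepsilon/2)>1$, and then $K$ large.

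Let $B\subset S$, and let $U\subset S^c$ have $1\le|U|\le\bar s$. Add the members of $U$ one at a time and apply Lemma 6 with $\mu=0$. This gives $Ee^{\lambda\{G(B\cup U)-G(B)\}}\le C^{L|U|}$. Since $pC^Le^{-\lambda\nu}\to0$, a union bound shows that, with probability tending to one,
$$G(B\cup U)-G(B)<\nu|U|\quad\text{for all such }B,U. \tag{A.4}$$

Now use Lemma 7, in which $\mathcal J(v_B)=\mathcal J_{S\setminus B}$.

- If $\mathcal C=\mathcal C_{\rm ind}$, every active $l$ has $T(l\mid\emptyset)>\nu$. By (A.4), CS returns $S$.
- If $\mathcal C=\mathcal C_{\rm it}$, every $B\subsetneq S$ has an active $l$ with $T(l\mid B)>\nu$. By (A.4), ICS adds only active covariates and stops at $S$.
- If $\mathcal C=\mathcal C_{\rm all}$, telescoping gives $G(S)-G(B)\ge\mathcal J_{S\setminus B}-\eta\Lambda>\nu|S\setminus B|$ for $B\subsetneq S$. By (A.4), $S$ is the unique maximizer. ∎

**Proof of Theorem 5(i).** The order statement is Lemma 2(b). For inactive $l$, let $\boldsymbol\gamma_l=\Sigma_{SS}^{-1}\Sigma_{Sl}$. Then
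$$\sum_l|\boldsymbol\gamma_l|^2\le C\sum_{l'\in S}(\Sigma^2)_{l'l'}\le C\lambda_{\max}(\Sigma).$$
So for fixed $\gamma_0>0$, only $o(d_0)$ inactive covariates have $|\boldsymbol\gamma_l|>\gamma_0$.

Given the active paths and the errors, $x_l$ is Gaussian with mean $\sum_{l'\in S}\gamma_{ll'}x_{l'}$ and covariance $(1-\boldsymbol\gamma_l'\Sigma_{SS}\boldsymbol\gamma_l)\Omega$. Note that $\mathbf u_c(B)'x_{l'c}=0$ for $l'\in B$. Take $\lambda$ as above and $\gamma_0$ small. Lemma 6, the second claim of Lemma 7 and a union bound give, with probability tending to one,
$$T(l\mid B)\le\nu+C\gamma_0^2\Lambda\quad\text{for all }B\subset S\text{ and all inactive }l\text{ with }|\boldsymbol\gamma_l|\le\gamma_0 .$$
For small $\gamma_0$ and large $K$ this is below $\mathcal C_{\rm it}(\Sigma_\star)-\eta\Lambda$. By Lemma 7, each node $B\subsetneq S$ then has a child contained in $S$. Hence $S$ is a node. ∎

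### A.4. The information in the data

Assume D. For $A\subset S$, let $Y^A$ be the response after subtracting the terms in $S\setminus A$. Given the times, let $\mathbf N_i$ be the error covariance matrix of subject $i$. Let $\mathbf C_{Ai}$ be the covariance matrix of $W=\sum_{l\in A}\alpha_lX_{li}$ at that subject's visits. The mutual information between $X_A$ and $Y^A$, given the times, is
$$I_A=\tfrac12\sum_i\log\det(\mathbf I+\mathbf N_i^{-1}\mathbf C_{Ai}).$$

**Lemma 8.** $I_A=\mathcal J_A+o_P(\Lambda)$.

**Proof.** Put $v=\sum_{l\in A}\varphi_l^2$. As $I_A$ does not depend on $K$, it suffices to prove both inequalities with error $\eta\Lambda+o_P(\Lambda)$, for regular times.

*Lower bound.* Apply Lemma 5 to $Y^A$. The stacked vector in braces has covariance at least $\mathrm{diag}\{v(t_c)\}-\eta\mathbf I$, with $\eta\ge0$. Keep only the cells with $v(t_c)>\eta$. By the data processing inequality and Lemma 2(c),
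$$I_A\ge\tfrac12\sum_cn_c\log\Big[1+\kappa_c^2\frac{\{v(t_c)-\eta\}_+}{1+\eta}\Big]=\mathcal J_A+\eta\Lambda .$$

*Upper bound.* For a function $u$ with values $\mathbf u$ at the visits of subject $i$, let $Q_i(u)=\mathbf u'\mathbf N_i^{-1}\mathbf u$. For every smooth compactly supported $z$,
$$Q_i(u)\le\|z\|_{1/f_Z}^2+\sigma^{-2}\sum_j(u-z)(t_{ij})^2. \tag{A.5}$$
This follows from $Q_i(u)=\sup_x(x'\mathbf u)^2/x'\mathbf N_ix$, the Cauchy–Schwarz inequality, and the bound $\{\sum_jx_jz(t_{ij})\}^2\le\|z\|_{1/f_Z}^2\mathrm{Var}\sum_jx_jZ_i(t_{ij})$.

Write $W=W_0+W_1+W_2$. Here $W_0$ and $W_1$ are the parts of the expansion of $W$ in the $\psi_{kq}$ with $q<q_0$ and $q_0\le q\le\bar q$, and $W_2$ is the remainder. By Lemma 3, $V_{kq}=\mathrm{Var}\langle W,\psi_{kq}\rangle$ is at most $C_K\rho^2(1+q)^{-a}$ for all $q$. It equals $\rho^2\omega_q^{-a}\{v(k/K)+\eta\}$ for $q\ge q_0$.

Let $E_W$ denote expectation given the times. Use (A.5) with $z=W_0$, together with Lemma 3, and then with $z=0$. This gives
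$$E_WQ_i(W_0)\le C_K\rho^2\sum_{q<q_0}(1+q)^{b-a},\qquad EQ_i(W_2)\le C_Km\rho^2\sum_{q>\bar q}q^{-a}. \tag{A.6}$$
The second expectation includes the times. By Lemma 2(a) and Markov's inequality, $\sum_iE_WQ_i(W_0+W_2)=o_P(\Lambda)$.

Next let $u=\sum_k\sum_{q_0\le q\le\bar q}\gamma_{kq}\psi_{kq}$, and put $N_{kq}=N(k/K,\omega_q)$. Take $z=\sum(\tau^2\omega_q^{-b}/N_{kq})\gamma_{kq}\psi_{kq}$ in (A.5). Lemmas 3 and 4(b) give
$$Q_i(u)\le(1+\eta)\sum\gamma_{kq}^2/N_{kq}. \tag{A.7}$$

At the visits, $\mathrm{Cov}\,W\preceq(1+1/K)\mathrm{Cov}\,W_1+(1+K)\mathrm{Cov}(W_0+W_2)$. For positive semidefinite matrices, $\log\det(\mathbf I+\mathbf P_1+\mathbf P_2)\le\log\det(\mathbf I+\mathbf P_1)+\mathrm{tr}\,\mathbf P_2$. Let $\mathbf V$ be the covariance matrix of the coefficients of $W_1$, and let $\mathbf D=\mathrm{diag}(N_{kq})$. By (A.7) and then Hadamard's inequality,
$$\begin{aligned}I_A&\le\frac n2\log\det\{\mathbf I+(1+\eta)\mathbf D^{-1/2}\mathbf V\mathbf D^{-1/2}\}+o_P(\Lambda)\\&\le\frac n2\sum_k\sum_{q_0\le q\le\bar q}\log\{1+(1+\eta)V_{kq}/N_{kq}\}+o_P(\Lambda).\end{aligned}$$
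Lemma 2(c), with one rectangle for each $(k,q)$, completes the proof. ∎

### A.5. Impossibility

For two jointly Gaussian vectors, let $\iota$ be the log ratio of their joint density to the product of their marginal densities. In terms of the canonical correlations $r_j$, its mean is the mutual information $I=-\frac12\sum\log(1-r_j^2)$, and its variance is $\sum r_j^2\le2I$.

Put $\varepsilon'=\varepsilon/(2+2\varepsilon)$, and let $j\geq1$ be fixed. Suppose $dP/d\tilde P=e^\iota$, where $\iota$ has this form given the times, with $I\le j\log p/(1+\varepsilon)+o_P(\log p)$. By Chebyshev's inequality, $\iota\le j(1-\varepsilon')\log p$ with $P$-probability tending to one. So every event $\mathcal E$ satisfies
$$P(\mathcal E)\le o(1)+p^{j(1-\varepsilon')}\tilde P(\mathcal E). \tag{A.8}$$
In the arguments of this section $\Lambda=O(\log p)$, by Lemma 2(b). Hence Lemma 8 supplies the bound on $I$.

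**Negative part of Theorem 1(ii).** Let $A$ attain $\mathcal C_{\rm all}$. Under $\tilde P$, keep the law of the labels, times and covariates. Draw each $Y_i^A$ independently of the covariates from $N(0,\mathbf N_i+\mathbf C_{Ai})$. Then (A.8) applies with $I=I_A$ and $j=|A|$.

Under $\tilde P$, given the data and the labels of $S\setminus A$, the labels of $A$ are uniform among those remaining. Thus $\tilde P(S\subset\widehat M)\le\{d/(p-s)\}^{|A|}$, and $P(S\subset\widehat M)\to0$. ∎

**Negative part of Theorem 3.** Let $A$ attain the minimum in $\mathcal C_{\rm it}$. For $l\in A$, let $\mathcal E_l$ be the event that $l$ is recruited when the rule is run with the same responses, but with $A\setminus l$ removed from the candidates.

If $S\subset\widehat M$, some $l$ is the first member of $A$ to be recruited. The two runs agree up to and including that stage. Hence $\{S\subset\widehat M\}\subset\bigcup_{l\in A}\mathcal E_l$.

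The reduced run uses only the times, the marks, $Y$, $X_l$, $X_{S\setminus A}$ and $X_{S^c}$. Let $\tilde P$ be their law when $X_l$ is replaced by an independent copy and $Y$ is left unchanged. The log likelihood ratio is $\iota$ for the pair $(X_l,Y^A)$. By the chain rule,
$$I=I_A-I_{A\setminus l}\le\mathcal C_{\rm it}+o_P(\Lambda).$$
Under $\tilde P$, covariate $l$ is exchangeable with the $p-s$ inactive ones. So $\tilde P(\mathcal E_l)\le d/(p-s+1)$, and (A.8) with $j=1$ gives $P(\mathcal E_l)\to0$. ∎

**Negative part of Theorem 1(i).** Take $A=S$, and let $l$ attain $\mathcal C_{\rm ind}$. Under an independence rule, removing competitors cannot worsen the rank of $l$. So $\{l\in\widehat M\}\subset\mathcal E_l$, and the preceding argument applies to this $l$. ∎

**Proof of Theorem 5(ii).** With random labels, the squared Frobenius norm of $\Sigma_{SS}-\mathbf I$ has mean at most $s^2\lambda_{\max}(\Sigma)/(p-1)=o\{1/(nm)\}$. In particular $\Sigma_{SS}\to\mathbf I$ in probability, and part (i) gives the positive statement.

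For the negative statement, use the same $\tilde P$ as for Theorem 1(ii), with $\mathbf C_{Ai}$ computed under D. The bound on $\tilde P(S\subset\widehat M)$ is unchanged, and $\iota$ is the same function of the times, the errors and the observed $X_A$.

Given the labels and times, the Kullback–Leibler divergence of the law of the observed $X_A$ from its law under D is $-(nm/2)\log\det\Sigma_{AA}$. This is $O(nm\|\Sigma_{AA}-\mathbf I\|^2)=o_P(1)$. So the tail probabilities of $\iota$ change by $o(1)$, and (A.8) remains valid. ∎

### A.6. Proof of Theorem 2

(i) Let $\mathbf B(t)$ be an $L^2[0,1]$-orthonormal basis of the spline space, so that $|\mathbf B(t)|^2\le CK_0$. Write ave for the average over $(i,j)$. The VIS score is $\|\hat\beta_l\|^2=|\mathbf H_l^{-1}\mathbf h_l|^2$, where $\mathbf H_l=\mathrm{ave}\,X_l^2\mathbf B\mathbf B'$ and $\mathbf h_l=\mathrm{ave}\,X_lY\mathbf B$.

Let $l$ be active. Then $E\mathbf H_l\succeq c_0\mathbf I$ and $E\|\mathbf H_l-E\mathbf H_l\|^2\le CK_0^2/n\to0$. Bessel's inequality gives $|E\mathbf h_l|\le C\rho$. Conditioning on the paths and using it again gives $E|\mathbf h_l-E\mathbf h_l|^2\le C(1+K_0/m)/n=o(\rho^2)$. So, with probability tending to one, $\|\hat\beta_l\|\le C_1\rho$ for all active $l$. Similarly, $\mathrm{ave}\,\mathbf B\mathbf B'\preceq C\mathbf I$.

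Now let $l$ be inactive. The normal equation for the constant spline gives
$$\mathrm{ave}\,X_lY=\mathrm{ave}\,X_l^2\hat\beta_l\le C(\mathrm{ave}\,X_l^4)^{1/2}\|\hat\beta_l\|. \tag{A.9}$$
Let $c_X,c_Z$ be the covariance functions. Given the times and responses, the left side is $(V/n)^{1/2}\zeta$, where $\zeta\sim N(0,1)$ and
$$V=\frac1{nm^2}\sum_{i,j,j'}Y_{ij}Y_{ij'}c_X(t_{ij}-t_{ij'}).$$
We have $\mathrm{Var}\,V\le C/n$ and $EV\ge\frac12\iint(c_Xc_Z)(t-t')g(t)g(t')\,dt\,dt'>0$. So $V\ge c_0$ and $\mathrm{ave}\,Y^4\le C$ with probability tending to one.

On this event write $X_{li}(t_{ij})=X_{ij}^\perp+\zeta z_{ij}$, with $X^\perp$ conditionally independent of $\zeta$. Then $|z_{ij}|\le Cn^{-1/2}m^{-1}\sum_{j'}|Y_{ij'}|$, so $\mathrm{ave}\,z^4\le C/n^2$. By Markov's inequality, $\mathrm{ave}(X^\perp)^4\le C$ with conditional probability at least $1/2$.

Suppose this holds and $\zeta\in[x,x+1]$, where $x=C_2\rho\sqrt n$. Since $\rho\to0$, $\mathrm{ave}\,X_l^4$ is eventually bounded by a constant free of $C_2$. Then (A.9) gives $\|\hat\beta_l\|>C_1\rho$ for large $C_2$.

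This event has conditional probability at least $e^{-x^2}$, which is at least $p^{-1/4}$ once $\log p\ge4C_2^2n\rho^2$. The events are conditionally independent over inactive $l$. So at least $\sqrt p$ of them occur, with probability tending to one.

(ii) Take $K=3$ and $A=\{l\}$ in Section A.4. Then $2I_A\le\sum_iE_WQ_i(W)$. The first bound in (A.6) applies to $W_0+W_1$ with the sum extended to all $q$, and this sum converges because $a>b+1$. The second bound is $o(\rho^2)$ because $a>2$. Hence $I_A\le Cn\rho^2$ with probability tending to one. The proof of the negative part of Theorem 1(ii) now applies. ∎

## References

Bolin, D. and Wallin, J. (2024). Spatial confounding under infill asymptotics. arXiv:2403.18961.

Cheng, M.-Y., Honda, T., Li, J. and Peng, H. (2014). Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. *Ann. Statist.* **42**, 1819-1849.

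Cheng, M.-Y., Honda, T. and Zhang, J.-T. (2016). Forward variable selection for sparse ultra-high dimensional varying coefficient models. *J. Amer. Statist. Assoc.* **111**, 1209-1221.

Chu, W., Li, R. and Reimherr, M. (2016). Feature screening for time-varying coefficient models with ultrahigh-dimensional longitudinal data. *Ann. Appl. Statist.* **10**, 596-617.

Coifman, R. R. and Meyer, Y. (1991). Remarques sur l'analyse de Fourier à fenêtre. *C. R. Acad. Sci. Paris Sér. I* **312**, 259-261.

Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

Fan, J., Ma, Y. and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high-dimensional varying coefficient models. *J. Amer. Statist. Assoc.* **109**, 1270-1284.

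Hannan, E. J. (1963). Regression for time series. In *Time Series Analysis* (Edited by M. Rosenblatt), 17-37. Wiley, New York.

Jin, Y., Kim, Y.-H. and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Trans. Inform. Theory* **57**, 7877-7892.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302-1338.

Pinsker, M. S. (1964). *Information and Information Stability of Random Variables and Processes*. Holden-Day, San Francisco.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39**, 772-802.

Roy, S., Tewari, A. and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: A precise asymptotic perspective. arXiv:2201.01508.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Trans. Inform. Theory* **63**, 593-620.

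Song, R., Yi, F. and Zou, H. (2014). On varying-coefficient independence screening for high-dimensional varying-coefficient models. *Statist. Sinica* **24**, 1735-1752.

Zhang, N., Jiang, W. and Lan, Y. (2018). On the sure screening properties of iteratively sure independence screening algorithms. arXiv:1812.01367.

Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.
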